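# The Finite Field Multi-Way Relay Channel with Correlated Sources: Exact Balance Thresholds for Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the $L$-user finite field multi-way relay channel, Slepian-Wolf coding followed by a channel code for independent messages is known to be optimal when the sources have almost balanced conditional mutual information (ABCMI). This condition asks that the *I*-measure atoms of each weight $K\in\{2,\dots,L-1\}$ be nearly equal. We determine how unequal they can be before the guarantee is lost. For non-negative atoms, a ratio of $K/(K-1)$ suffices, and none of these constants can be increased. With four or more users the atoms can be negative, a case that ABCMI excludes. For atoms of arbitrary sign and every $L\ge4$, the largest admissible relative spread, common to all weights, is exactly $1/\max_k 2^k\binom{L-2}{k}\sim 6\sqrt{\pi L}\,3^{-L}$. For large $L$, a spread that is larger by only a polynomial factor lets the scheme lose a factor arbitrarily close to two on a noiseless channel, and an arbitrarily large factor on channels with unequal downlinks.

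## I. Introduction

In a multi-way relay channel (MWRC), $L$ users observe correlated data and can reach one another only through a relay. Every user wants all of the data, using as few channel uses per source symbol as possible. A natural scheme compresses each source to a Slepian-Wolf index and exchanges the indices with a capacity-achieving code for independent messages [5]. Throughout this paper, *separation* refers to this scheme.

For three users on a finite field channel, Ong et al. [2], [3] proved that separation is optimal when the three quantities $I(W_i;W_j|W_k)$ obey the triangle inequality. They also showed that it can be suboptimal otherwise. Ong, Timo, and Johnson [1] gave a sufficient condition for any $L$, called ABCMI. It compares the largest and smallest *I*-measure atoms of weight $K$, denoted by $\overline\mu_K$ and $\underline\mu_K$. The best version that we know of, due to Ong and Timo [4, Thm. 3], is

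$$\overline\mu_K\le\Big(1+\frac{L-1}{K(2L-K-3)}\Big)\underline\mu_K,\qquad 2\le K\le L-1. \tag{1}$$

This leaves two questions. The first is whether the constants in (1) are the right ones. The second has no three-user counterpart. Condition (1) forces $\underline\mu_K\ge0$, but atoms of weight three or more can be negative. Four uniform bits of even parity, for example, are perfectly symmetric and still violate (1), because their atoms of weight three all equal $-1$. Does near-equality of the atoms suffice whatever their sign?

We answer both questions. (i) For non-negative atoms, the best constant is $K/(K-1)$, independently of $L$. (ii) For signed atoms, near-equality suffices, but only at an exponentially small relative precision, which we find exactly for every $L\ge4$. (iii) For large $L$, within a polynomial factor of that precision, there are sources on which separation does almost as badly as it can on any source.

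The closest earlier result for signed atoms is due to Mukherjee, Kashyap, and Sankarasubramaniam [7, Cor. 17]. It is stated for secret key agreement and treats sources whose entropies are exactly symmetric, which is essentially the zero-spread case of (ii).

## II. Main Results

### A. The Network Model

*1) Sources:* Let $[L]=\{1,\dots,L\}$, and let $(W_1,\dots,W_L)$ be finite random variables. User $i$ observes the $i$-th component of $m$ i.i.d. copies of this tuple. We write $h_i=H(W_{[L]}|W_i)$.

*2) Channel:* Over a finite field $\mathcal F$, the relay receives $Y_0=X_1\oplus\dots\oplus X_L\oplus N_0$. It sends $X_0$, and user $i$ receives $Y_i=X_0\oplus N_i$. The noises are independent and memoryless. We assume that
$$C_i\triangleq\log_2|\mathcal F|-\max\{H(N_0),H(N_i)\}>0\quad\text{for all } i\in[L].$$

*3) Optimal rate:* Each node's input may depend on its own data and its past outputs. Let $\kappa^*$ be the infimum of the numbers of channel uses per source symbol at which all users can recover all sources with vanishing error probability.

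*4) Rate of separation:* Let $\mathcal R$ be the set of tuples $(r_1,\dots,r_L)$ such that $\sum_{i\in\mathcal S}r_i\ge H(W_{\mathcal S}|W_{\mathcal S^c})$ for all $\mathcal S\subsetneq[L]$. By [4, Thms. 1 and 2],

$$\Psi\triangleq\max_i\frac{h_i}{C_i}\ \le\ \kappa^*\ \le\ \kappa_{\rm sep}\triangleq\min_{\boldsymbol r\in\mathcal R}\max_i\frac{1}{C_i}\sum_{j\ne i}r_j. \tag{2}$$

Following [4], we say that the sources are in $\mathcal P^*$ if some $\boldsymbol r\in\mathcal R$ has $\sum_{j\ne i}r_j=h_i$ for every $i$. This is the conclusion of [1, Thm. 2]. By (2), it gives $\kappa_{\rm sep}=\kappa^*=\Psi$ on every channel.

### B. Statement of Main Results

The balance conditions below are defined in Section III-B. Let
$$M_L\triangleq\max_{0\le k\le L-2}2^k\binom{L-2}{k}.$$

**Theorem 1.** *Let $L\ge4$ and $\varepsilon\ge0$. The following are equivalent:*

- *(a) $\varepsilon\le1/M_L$.*
- *(b) All $\varepsilon$-balanced sources are in $\mathcal P^*$.*
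- *(c) All $\varepsilon$-balanced sources have $\kappa_{\rm sep}=\kappa^*$ on all finite field MWRCs.*

*If $\varepsilon>1/M_L$, then (c) already fails on the noiseless binary channel.*

**Theorem 2.** *Let $L\ge3$.*

- *(a) Locally balanced sources are in $\mathcal P^*$. They include all sources with $\overline\mu_K\le\frac K{K-1}\underline\mu_K$ for $2\le K\le L-1$.*
- *(b) Fix $K\in\{2,\dots,L-1\}$ and $c>\frac K{K-1}$. There are sources with non-negative atoms such that $\overline\mu_K\le c\,\underline\mu_K$, all atoms of weight other than $1$ and $K$ vanish, and $\kappa_{\rm sep}>\kappa^*$ on the noiseless binary channel.*

**Theorem 3.** *All sources have $\kappa_{\rm sep}\le2\kappa^*$ when $C_1=\dots=C_L$. For every $\delta>0$ there is a constant $c$ such that, for all sufficiently large $L$,*

- *(a) some $L^c3^{-L}$-balanced sources have $\kappa_{\rm sep}/\kappa^*\ge2-\delta$ on the noiseless binary channel;*
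- *(b) some $L^c3^{-L}$-balanced sources have $\kappa_{\rm sep}/\kappa^*\ge1/\delta$ on some finite field MWRC.*

*Remark 1:* For $L=4,\dots,8$, we have $M_L=4,12,32,80,240$. In general, $3^{2-L}M_L$ is the largest probability of the $\mathrm{Bin}(L-2,2/3)$ distribution. Stirling's formula therefore gives $1/M_L\sim6\sqrt{\pi L}\,3^{-L}$.

*Remark 2:* Theorem 2 strictly improves (1) for every $K\le L-2$, and shows that (1) is best possible for $K=L-1$. For $K=2$, it replaces a constant that tends to $5/4$ by $2$.

*Remark 3:* Our lower bounds concern separation. They do not assert that $\kappa^*>\Psi$ for any source.

## III. Definitions of Balance

### A. The *I*-Measure

For non-empty $\mathcal K\subseteq[L]$, let $\mu(\mathcal K)$ be the *I*-measure [6, Ch. 3] of the atom lying inside the variables indexed by $\mathcal K$ and outside all others. Its *weight* is $K=|\mathcal K|$. These numbers are uniquely determined by
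$$H(W_{\mathcal S}|W_{\mathcal S^c})=\sum_{\emptyset\ne\mathcal K\subseteq\mathcal S}\mu(\mathcal K),\qquad\mathcal S\subseteq[L].$$
For distinct $i,j\notin\mathcal C$, it follows that

$$I(W_i;W_j|W_{\mathcal C})=\sum_{\{i,j\}\subseteq\mathcal K\subseteq\mathcal C^c}\mu(\mathcal K). \tag{3}$$

### B. Two Balance Conditions

**Definition 1.** The sources are *$\varepsilon$-balanced* if
$$\overline\mu_K-\underline\mu_K\le\varepsilon|\underline\mu_K|\qquad\text{for }2\le K\le L-1.$$

For non-negative atoms this reads $\overline\mu_K\le(1+\varepsilon)\underline\mu_K$, which has the form of (1).

**Definition 2.** The sources are *locally balanced* if, for all $\mathcal Q\subseteq[L]$ with $|\mathcal Q|\ge3$ and all $j\in\mathcal Q$,
$$(|\mathcal Q|-2)\,\mu(\mathcal Q\setminus j)\le\sum_{i\in\mathcal Q\setminus j}\mu(\mathcal Q\setminus i).$$

For $L=3$ this is the triangle inequality of [2]. Inequalities of this form are known as super-metric inequalities [11].

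### C. The Slack of a Constraint

The equations $\sum_{j\ne i}r_j=h_i$, $i\in[L]$, have a unique solution. As shown in [1, Sec. IV-A], it is

$$r_i^*=\sum_{\mathcal K}\Big(\mathbf 1\{i\in\mathcal K\}-\frac{K-1}{L-1}\Big)\mu(\mathcal K). \tag{4}$$

For a non-empty $\mathcal T\subsetneq[L]$, put $\mathcal S=\mathcal T^c$, $t=|\mathcal T|$, $u=L-t$, and $v=v(\mathcal K)=|\mathcal T\setminus\mathcal K|$. The *slack* of $\mathcal T$ is
$$\sigma(\mathcal T)\triangleq\sum_{i\in\mathcal S}r_i^*-H(W_{\mathcal S}|W_{\mathcal T}).$$
Since $|\mathcal K\cap\mathcal S|=v+K-t$, we get

$$\sigma(\mathcal T)=\sum_{\mathcal K}\omega(\mathcal K)\mu(\mathcal K),\qquad \omega(\mathcal K)=v-\mathbf 1\{v=t\}-\frac{(t-1)(L-K)}{L-1}. \tag{5}$$

The coefficient $\omega$ vanishes if $K\in\{1,L\}$ or $t=1$. Thus the sources are in $\mathcal P^*$ if and only if $\sigma(\mathcal T)\ge0$ whenever $2\le t\le L-1$.

The next two lemmas turn a negative slack into a loss in rate. The first is an instance of known results for linear deterministic networks [8].

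**Lemma 1.** *If $N_0=0$ and each $N_i$ is uniform on a proper additive subgroup $\mathcal G_i$ of $\mathcal F$, then $\kappa^*=\Psi$.*

*Proof:* Each user assigns independent uniform words of length $\kappa m$ to its source sequences. The relay repeats what it hears, with a delay of one symbol. User $i$ then sees the sum of the words modulo $\mathcal G_i$. Two different source tuples give the same observation with probability $2^{-\kappa mC_i}$, and user $i$ has at most $2^{m(h_i+o(1))}$ conditionally typical candidates. So the error probability vanishes if $\kappa>\Psi$. ∎

**Lemma 2.** *Given sources outside $\mathcal P^*$, one can change only the atoms of weight one so that $\kappa_{\rm sep}>\kappa^*$ on the noiseless binary channel.*

*Proof:* Give each user $i$ an additional independent variable of entropy $h_i$. The slacks do not change, and the new conditional entropies all equal $h=\sum_jh_j$. By Lemma 1, $\kappa^*=h$. If $\kappa_{\rm sep}=h$, then some $\boldsymbol r$ in the new region $\mathcal R$ has $\sum_{j\ne i}r_j\le h$ for all $i$. The constraints of $\mathcal R$ force equality. This puts the new sources in $\mathcal P^*$, a contradiction. ∎

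### D. Building Blocks for the Examples

Fix a finite field with at least $L$ elements, unrelated to $\mathcal F$, and measure entropy in symbols of this field. For $\mathcal A\subseteq[L]$ and $0\le k\le|\mathcal A|-2$, define the source $U(\mathcal A,k)$ as follows. The users in $\mathcal A$ observe the values, at distinct points, of a uniformly random polynomial of degree at most $k$. The other users observe nothing.

A set $\mathcal B$ of users then has entropy $\min\{|\mathcal B\cap\mathcal A|,k+1\}$, and the atoms with $\mathcal K\not\subseteq\mathcal A$ vanish. For $i,j\in\mathcal A$, the quantity (3) is $1$ if $|\mathcal C\cap\mathcal A|=k$ and $0$ otherwise. By symmetry and binomial inversion,

$$\mu(\mathcal K)=(-1)^{K-s}\binom{K-2}{s},\quad s=|\mathcal A|-2-k,\qquad\text{for }\mathcal K\subseteq\mathcal A,\ K\ge2. \tag{6}$$

In particular, $U(\mathcal A,0)$ is a symbol shared by $\mathcal A$, and its only non-zero atom is $\mu(\mathcal A)=1$.

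Atoms add when independent sources are combined. Hence every non-negative rational combination of these blocks is realized by finite sources, up to a common scale factor. That factor affects neither balance, nor membership in $\mathcal P^*$, nor the ratio $\kappa_{\rm sep}/\Psi$, so we suppress it.

## IV. Proof of Theorem 2

### A. Sufficiency

For $|\mathcal Q|=K+1\ge3$ and $j\in\mathcal Q$, let
$$\tau(\mathcal Q,j)=\sum_{i\in\mathcal Q}\mu(\mathcal Q\setminus i)-K\mu(\mathcal Q\setminus j).$$
Local balance says that $\tau\ge0$. Since $\tau(\mathcal Q,j)\ge K\underline\mu_K-(K-1)\overline\mu_K$, the ratio condition in the theorem implies local balance. Summing over $j$ gives

$$\sum_{j\in\mathcal Q}\tau(\mathcal Q,j)=\sum_{i\in\mathcal Q}\mu(\mathcal Q\setminus i),\qquad\sum_{j\in\mathcal Q\setminus i}\tau(\mathcal Q,j)=K\mu(\mathcal Q\setminus i). \tag{7}$$

By the second identity, all atoms of weights $2,\dots,L-1$ are non-negative. Next, (4) can be written as

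$$r_j^*=\mu(\{j\})+\frac1{L-1}\sum_{\mathcal Q\ni j,\ |\mathcal Q|\ge3}\tau(\mathcal Q,j). \tag{8}$$

Indeed, in this sum an atom of weight $K\ge2$ containing $j$ appears $L-K$ times with coefficient $1$. An atom omitting $j$ appears once, with coefficient $1-K$.

Add (8) over $j\in\mathcal S$, and discard the non-negative terms with $|\mathcal Q\cap\mathcal T|\ge2$. Apply the first identity of (7) when $\mathcal Q\subseteq\mathcal S$, and the second when $\mathcal Q\cap\mathcal T=\{i\}$. Only atoms $\mathcal K\subseteq\mathcal S$ remain. Those of weight one have coefficient $1$, and those of weight $K\ge2$ have coefficient
$$\frac{(u-K)+tK}{L-1}=1+\frac{(t-1)(K-1)}{L-1}\ge1.$$
Hence $\sum_{j\in\mathcal S}r_j^*\ge H(W_{\mathcal S}|W_{\mathcal T})$, which proves (a).

### B. Sharpness

We may decrease $c$ to make it rational. For every $K$-set $\mathcal K$, take $U(\mathcal K,0)$ with coefficient $1$ if $1\in\mathcal K$, and with coefficient $c$ otherwise. By (4),
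$$(L-1)r_1^*=\binom{L-1}{K}\big[K-c(K-1)\big]<0.$$
These sources are outside $\mathcal P^*$, and Lemma 2 gives (b). ∎

## V. Proof of Theorem 1

Write $n=L-2$, $w_k=2^k\binom nk$, and $M=M_L\ge4$. By (2), (b) implies (c). Sections V-A to V-D prove that (a) implies (b). Section V-E shows that (b) and (c) both fail when (a) fails.

For the first task we may take $\varepsilon=1/M$. The function $y+\varepsilon|y|$ is increasing, and $|\underline\mu_K|\le|y|+\overline\mu_K-\underline\mu_K$ for $y\in[\underline\mu_K,\overline\mu_K]$. So for every such $y$,

$$\overline\mu_K-y\le\varepsilon|y|,\qquad\overline\mu_K-\underline\mu_K\le\frac{|y|}{M-1}. \tag{9}$$

Sums over $K$ run over $2,\dots,L-1$, and sums over $s$ run over $0,\dots,n-1$.

### A. Splitting the Slack

We split the slack into a non-negative symmetric part and an error. Averaging entropies over permutations is classical [9], [10]. To obtain the exact constant, we average only over atoms that omit a user of $\mathcal T$.

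Fix $\mathcal T$ with $2\le t\le L-1$. Choose $i\in\mathcal T$ uniformly, and then choose a uniform $K$-set omitting $i$. The mean measure of this atom is
$$\nu_K=\frac{1}{t\binom{L-1}{K}}\sum_{|\mathcal K|=K}v(\mathcal K)\mu(\mathcal K)\ \in[\underline\mu_K,\overline\mu_K].$$
Define $d_s=\sum_K\binom{s}{K-2}\nu_K$. By (3), $d_s$ is the mean of $I(W_j;W_{j'}|W_{\mathcal C})$, where $\mathcal C$ is a uniform $(n-s)$-set containing $i$ and $\{j,j'\}$ is a uniform pair outside $\mathcal C$. Hence $d_s\ge0$. Binomial inversion gives $\nu_K=\sum_s(-1)^{K-s}\binom{K-2}{s}d_s$, so

$$|\nu_K|\le\sum_s\binom{K-2}{s}d_s. \tag{10}$$

Summing the coefficients in (5) over one weight gives
$$\Omega_K\triangleq\sum_{|\mathcal K|=K}\omega(\mathcal K)=\frac u{L-1}\binom{L-1}{K}-\binom uK.$$
For $x\le L-1$, classifying the $K$-subsets of $[x]$ by their second largest element shows that $\binom xK=\sum_s(x-1-s)^+\binom s{K-2}$. Therefore $(L-1)\sum_K\Omega_K\nu_K=\sum_s\lambda_sd_s$, where

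$$\lambda_s=u(n-s)-(L-1)(u-1-s)^+=\min\{u(n-s),\,(t-1)(s+1)\}. \tag{11}$$

Let $\omega'(\mathcal K)=\omega(\mathcal K)-\Omega_Kv/\big(t\binom{L-1}K\big)$. Then $\omega'$ sums to zero over each weight, and

$$(L-1)\sigma(\mathcal T)=\sum_s\lambda_sd_s+(L-1)\sum_K\sum_{|\mathcal K|=K}\omega'(\mathcal K)\mu(\mathcal K). \tag{12}$$

With $\pi_K=\binom uK/\binom{L-1}K$, the new coefficients are

$$\omega'(\mathcal K)=\frac{(t-1)\,[Lv-t(L-K)]}{t(L-1)}+\frac{\pi_Kv}{t}-\mathbf 1\{v=t\}. \tag{13}$$

### B. For $|\mathcal T|=2$

Here $\lambda_s=s+1$. By (13), $\omega'=0$ when $v=2$, and $\omega'=-(L-K)/(L-1)$ for each of the $\binom n{K-2}$ atoms with $v=0$. The atoms with $v=1$ share the opposite total equally.

Let $\alpha_K$ and $\beta_K$ be the mean measures of the weight-$K$ atoms with $v=0$ and $v=1$, respectively. Since $(L-K)\binom n{K-2}=n\binom{n-1}{K-2}$, equation (12) becomes

$$(L-1)\sigma(\mathcal T)=\sum_s(s+1)d_s-n\sum_K\binom{n-1}{K-2}(\alpha_K-\beta_K). \tag{14}$$

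This identity holds for all sources. For $\varepsilon$-balanced sources we claim that

$$\alpha_K-\beta_K\le\varepsilon|\nu_K|+\varepsilon(\nu_K-\beta_K). \tag{15}$$

If $\beta_K\ge\nu_K$, add $\alpha_K-\nu_K\le\varepsilon|\nu_K|$, from (9), to $\nu_K-\beta_K\le\varepsilon(\nu_K-\beta_K)$. If $\beta_K<\nu_K$, use $\alpha_K-\beta_K\le\varepsilon|\beta_K|$ and the triangle inequality.

By (3), $\sum_K\binom{n-1}{K-2}\beta_K$ is the mean of $I(W_i;W_j|W_{i'})$ over the two orderings $(i,i')$ of $\mathcal T$ and over $j\notin\mathcal T$. It is thus non-negative, and so
$$\sum_K\binom{n-1}{K-2}(\nu_K-\beta_K)\le d_{n-1}.$$
We also have

$$n\sum_K\binom{n-1}{K-2}\binom{K-2}s=n\binom{n-1}s2^{n-1-s}=(s+1)w_{n-1-s}. \tag{16}$$

Substituting these facts and (10) into (14) yields
$$(L-1)\sigma(\mathcal T)\ge\sum_s(s+1)(1-\varepsilon w_{n-1-s})d_s-\varepsilon n\,d_{n-1}.$$
The total coefficient of $d_{n-1}$ is $n(1-2\varepsilon)\ge0$. The other coefficients are non-negative because $\varepsilon M=1$. Hence $\sigma(\mathcal T)\ge0$.

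### C. For $3\le|\mathcal T|\le L-1$

Since $\omega'$ sums to zero over each weight, (9) gives

$$\sum_{|\mathcal K|=K}\omega'(\mathcal K)\mu(\mathcal K)\ge-\frac{|\nu_K|}{M-1}\sum_{|\mathcal K|=K}\big(-\omega'(\mathcal K)\big)^+. \tag{17}$$

The number $\pi_K$ is the probability that a uniform $K$-subset of an $(L-1)$-set avoids $t-1$ given elements. By the union bound, $\pi_K\ge1-(t-1)K/(L-1)$. So (13) is non-negative when $v=t$. When $v<t$, it is at least its first term. Writing $x=t-v=|\mathcal K\cap\mathcal T|$, in both cases
$$\big(-\omega'(\mathcal K)\big)^+\le\frac{t-1}{t(L-1)}(Lx-tK)^+.$$

We sum this by telescoping, as in de Moivre's formula for the mean absolute deviation (see [12]). Let $z_x=\binom{t-1}x\binom{u-1}{K-1-x}$. Since $Lx-tK=x(u-K+x)-(t-x)(K-x)$,
$$(Lx-tK)\binom tx\binom u{K-x}=tu\,(z_{x-1}-z_x).$$
Summing over $tK/L<x\le t$ and using $z_t=0$, we obtain

$$(L-1)\sum_{|\mathcal K|=K}\big(-\omega'(\mathcal K)\big)^+\le(t-1)u\,Z_{K-1}, \tag{18}$$

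where $Z_j\triangleq\max_x\binom ax\binom b{j-x}$, $a=t-1$, and $b=u-1$.

**Lemma 3.** *Let $a\ge2$, $b\ge0$, $a+b=n$, and $0\le s\le n-1$. Put $k=n-s$ and $G_s=\sum_{j=s+1}^n\binom{j-1}sZ_j$. Then*

- *(i) $aG_s\le k(M-1)$;*
- *(ii) $(b+1)G_s\le(s+1)(M-1)$ if $k\ge3$.*

The lemma is proved in Section V-D. Combining (10), (12), (17), and (18),
$$(L-1)\sigma(\mathcal T)\ge\sum_s\Big[\lambda_s-\frac{(t-1)u\,G_s}{M-1}\Big]d_s.$$
For $k\ge3$, the bracket is non-negative by (11) and the two parts of Lemma 3. For $k\le2$, we have $u-1-s=k-a\le0$, so $\lambda_s=uk$ and part (i) suffices. Hence $\sigma(\mathcal T)\ge0$.

### D. Proof of Lemma 3

*1) Part (i):* We have $a\le n$, $Z_j\le\binom nj$, and $\binom{j-1}s=\frac{j-s}j\binom js\le\frac kn\binom js$. Therefore
$$aG_s\le k\sum_{j=s+1}^n\binom js\binom nj=k\binom ns(2^k-1)\le k(w_k-1)\le k(M-1).$$

*2) A sharper bound on $Z_j$:* We show that

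$$(b+1)Z_j\le n\,g_j\binom nj,\qquad g_j\triangleq\max\Big\{\frac12,\ \frac{j(j-1)}{n^2},\ \frac{(n-j)(n-j-1)}{n^2}\Big\}. \tag{19}$$

Let $P(x)=\binom ax\binom b{j-x}/\binom nj$. This is the probability that a uniform $j$-subset of an $n$-set meets a fixed $a$-set in $x$ elements. Considering only two elements of the $a$-set gives
$$P(a)\le\frac{j(j-1)}{n(n-1)},\qquad P(0)\le\frac{(n-j)(n-j-1)}{n(n-1)}.$$
Since $b+1\le n-1$, this settles $x\in\{0,a\}$.

For $1\le x\le a-1$, we prove that $P(x)\le n/(2b+2)$. We may assume $P(x)>0$ and $2b+2>n$, the latter being $b+2-a>0$. Put
$$y=j-x,\qquad p=\frac{a-x}{x+1},\qquad q=\frac x{a-x+1}.$$
Then $0\le y\le b$, $pq\ge1/4$, and $p+q\le a/2\le a-1$. By the Cauchy-Schwarz inequality,

$$\begin{aligned}\frac{P(x+1)+P(x-1)}{P(x)}&=\frac{py}{b+1-y}+\frac{q(b-y)}{y+1}\\&=(b+1)\Big[\frac p{b+1-y}+\frac q{y+1}\Big]-p-q\\&\ge\frac{2(b+1)\sqrt{pq}-p-q}{b+2}\ \ge\ \frac{b+2-a}{n}.\end{aligned}$$

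The three probabilities sum to at most one, so $1/P(x)\ge1+(b+2-a)/n=(2b+2)/n$. This proves (19).

By (19), part (ii) will follow from
$$\Phi_s\triangleq\frac n{s+1}\sum_{j=s+1}^n\binom{j-1}s\binom nj g_j\le M-1.$$
We use the bound $g_j\le\hat g_j\triangleq1-2j(n-j)/n^2$, and the equality $g_n=\hat g_n-1/n$.

*3) Part (ii) for $s\ge1$:* Let $X\sim\mathrm{Bin}(k-1,\frac12)$. We have
$$\frac1{s+1}\binom{j-1}s\binom nj=\frac1j\binom n{k-1}\binom{k-1}{n-j},\qquad\frac{n\hat g_j}{j}=1+\frac{n-j}{j}-\frac{2(n-j)}n.$$
It follows that

$$\Phi_s\le w_{k-1}\Big[1+\mathbb E\frac X{n-X}-\frac{k-1}n\Big]-\frac1n\binom n{k-1}. \tag{20}$$

Let $X'\sim\mathrm{Bin}(k-2,\frac12)$ and $X''\sim\mathrm{Bin}(2s,\frac12)$ be independent. Then
$$\mathbb E\frac X{n-X}=\frac{k-1}2\,\mathbb E\frac1{1+s+X'}\le\frac{k-1}2\,\mathbb E\frac1{1+X''+X'}\le\frac{k-1}{n+s-1}\le\frac{k-1}n.$$
The equality uses $i\binom{k-1}i=(k-1)\binom{k-2}{i-1}$ and the symmetry of $X'$. The first inequality is Jensen's. The second uses $\mathbb E[1/(1+\mathrm{Bin}(l,\frac12))]\le2/(l+1)$.

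Thus the bracket in (20) is at most $1$. Since $\binom n{k-1}\ge n$, we get $\Phi_s\le w_{k-1}-1\le M-1$.

*4) Part (ii) for $s=0$:* Here $n=k\ge3$ and $\Phi_0=n\sum_{j=1}^n\binom njg_j$. If $n\le5$, then $g_j=1/2$ for $1\le j<n$, so
$$\Phi_0=n2^{n-1}-1=w_{n-1}-1.$$
If $n\ge6$, then $n(n-1)\ge4(n+1)$, and $g_j\le\hat g_j$ gives
$$\Phi_0\le(n+1)2^{n-1}-n\le n(n-1)2^{n-3}-1=w_{n-2}-1.$$
This proves Lemma 3, and with it that (a) implies (b).

### E. Necessity

Let $\varepsilon>1/M$. We may decrease $\varepsilon$ to make it rational. Since $w_n\le w_{n-1}$, there is an $s\in\{0,\dots,n-1\}$ with $w_{n-1-s}=M$. Consider the sources
$$U([L],n-s)+\varepsilon\sum_{\{1,2\}\subseteq\mathcal K\subsetneq[L]}\binom{K-2}s\,U(\mathcal K,0).$$
For each $K\le L-1$, some $K$-set does not contain $\{1,2\}$. So (6) gives
$$\underline\mu_K=(-1)^{K-s}\binom{K-2}s,\qquad\overline\mu_K-\underline\mu_K=\varepsilon\binom{K-2}s,$$
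and the sources are $\varepsilon$-balanced.

Take $\mathcal T=\{1,2\}$. Then $\nu_K=\beta_K=\underline\mu_K$ and $\alpha_K=\overline\mu_K$. Also $d_s=1$, and $d_{s'}=0$ for $s'\ne s$. By (14) and (16),
$$(L-1)\sigma(\mathcal T)=(s+1)(1-\varepsilon M)<0.$$
So (b) fails. By Lemma 2, (c) fails on the noiseless binary channel. ∎

*Remark 4:* A four-user instance is easy to check by hand. Take three independent copies of the even-parity source, and add one shared bit for each of $\{1,2\}$, $\{1,2,3\}$, and $\{1,2,4\}$. The atoms of weight two lie in $\{3,4\}$ and those of weight three lie in $\{-3,-2\}$, so the sources are $\frac13$-balanced. Here $(h_1,\dots,h_4)=(6,6,8,8)$, which gives $r_3^*+r_4^*=8/3<3=H(W_3,W_4|W_1,W_2)$.

## VI. Proof of Theorem 3

### A. The Upper Bound

Take $r_1=\max_ih_i$, and $r_j=H(W_j|W_1,\dots,W_{j-1})$ for $j\ge2$. The constraints of $\mathcal R$ with $1\notin\mathcal S$ hold by the chain rule. Those with $1\in\mathcal S$ are met by $r_1$ alone. The rates sum to $r_1+h_1\le2\max_ih_i$. When the $C_i$ are equal, this gives $\kappa_{\rm sep}\le2\Psi\le2\kappa^*$.

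### B. The Sources

A symbol shared by users $2,\dots,L$ is bad for separation, but it is far from balanced. We add a little entropy to it so that its atoms of weight $K$ shrink to at most $2^K3^{-L}$ times a polynomial in $L$. We then add symmetric sources that have little entropy and much larger atoms.

Fix an even $D\ge2$. For $0\le k\le L-3$, let
$$y_k=3^{-k}\sum_{l=0}^D(-1)^l\binom kl.$$
As in the Bonferroni inequalities, $y_0=1$ and $y_k=3^{-k}\binom{k-1}D\ge0$ for $k\ge1$. The sources are

$$\sum_{k=0}^{L-3}y_k\,U(\{2,\dots,L\},k)\ +\ L^{-3}\sum_{\substack{0\le s\le L-2\\ s\text{ even}}}U([L],L-2-s). \tag{21}$$

*1) Balance:* Fix $2\le K\le L-1$, and put $j=K-2$. In the first sum of (21), the atoms containing user 1 vanish. By (6), the other atoms of weight $K$ equal $\sum_s(-1)^{j-s}\binom jsy_{L-3-s}$.

If $y_k$ were replaced by $x^k$, this expression would be $x^{L-3-j}(1-x)^j$. Moreover, $3^{-k}\binom kl$ is the coefficient of $z^l$ in $((1+z)/3)^k$. Writing $[z^l]$ for that coefficient, the atoms therefore equal
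$$3^{3-L}\sum_{l=0}^D(-1)^l\,[z^l]\,(1+z)^{L-3-j}(2-z)^j.$$
Their absolute value is at most $3^{3-L}2^j\sum_{l\le D}\binom{L-3}l\le3^{3-L}2^jL^D$.

In the second sum of (21), all atoms of weight $K$ equal $(-1)^KL^{-3}\sum_{s\text{ even}}\binom js$. This has absolute value at least $L^{-3}2^{j-1}$.

Put $\xi=54L^{D+3}3^{-L}$. The two estimates give
$$\overline\mu_K-\underline\mu_K\le\xi L^{-3}2^{j-1},\qquad|\underline\mu_K|\ge(1-\xi)L^{-3}2^{j-1}.$$
Hence the sources (21) are $L^{D+4}3^{-L}$-balanced for all sufficiently large $L$.

*2) Entropies:* The second sum of (21) has total entropy at most $1/L$. For the first sum,
$$\sum_kky_k\le(D+1)\sum_{k\ge1}\binom k{D+1}3^{-k}=\frac{3(D+1)}{2^{D+2}}.$$
The block $U(\{2,\dots,L\},k)$ contributes $k+1$ to $h_1$ and $k$ to each other $h_i$. With $\theta=3(D+1)2^{-D-2}+1/L$, we obtain

$$1\le h_1\le1+2\theta,\qquad h_i\le\theta\quad\text{for }i\ge2. \tag{22}$$

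### C. The Loss in Rate

Every $\boldsymbol r\in\mathcal R$ has $\sum_{j\ge2}r_j\ge h_1\ge1$. Choosing the user $i\ge2$ with the smallest $r_i$ gives

$$\sum_{j\ne i}r_j\ge r_1+\frac{L-2}{L-1}. \tag{23}$$

For (a), give user 1 one additional independent symbol. This affects neither balance nor (23), and it forces $r_1\ge1$. By (22), all the new $h_i$ are at most $1+2\theta$. On the noiseless binary channel, Lemma 1 then gives
$$\frac{\kappa_{\rm sep}}{\kappa^*}\ge\frac{2-1/(L-1)}{1+2\theta}.$$

For (b), use (21) unchanged. Take $|\mathcal F|=2^B$ with $B\ge(1+2\theta)/\theta$. Let $N_0=N_1=0$, and let each $N_i$ with $i\ge2$ be uniform on an additive subgroup of index two. Then $C_1=B$ and $C_i=1$ for $i\ge2$. By (22), $\Psi\le\theta$, and by (23), $\kappa_{\rm sep}\ge1/2$. Lemma 1 gives $\kappa_{\rm sep}/\kappa^*\ge1/(2\theta)$.

Both claims follow, with $c=D+4$, by taking $D$ large in terms of $\delta$ and then taking $L$ large. ∎
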